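# Sharp Sample Complexity of Off-Policy Natural Actor-Critic with Linear Function Approximation: Only the Nearest Policy Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy natural actor-critic when only the log-linear policies are required to have (approximately) linear $Q$-functions. The finite-sample bound of Chen, Khodadadian and Maguluri for this setting contains a product of importance sampling ratios, and is exponential in the effective horizon even for a uniform behavior policy. We show that off-policy sampling has to be paid for at only one policy. If the one-step temporal-difference equation is well conditioned at the initial policy, it remains so along the whole path of the actor, for any data distribution. As a consequence, $\tilde{\mathcal O}(\lambda^{-p/2}\epsilon^{-2})$ transitions suffice to find an $\epsilon$-optimal policy, up to polynomial factors in the dimension, the horizon and $p$. Here $\lambda$ is the smallest eigenvalue of the feature covariance, and $p\ge2$ is determined by a Rényi divergence between the behavior policy and the initial policy, which may be taken to be the nearest log-linear policy. We prove a matching lower bound in $\lambda$ and $\epsilon$. For a log-linear behavior policy, including the uniform one, the standard algorithm with a one-step least-squares critic has fully polynomial sample and computational complexity.

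## 1. Introduction

An actor-critic (AC) algorithm for reinforcement learning (RL) alternates between estimating the value of a policy and improving that policy. In off-policy AC, every estimate is computed from data collected by a fixed behavior policy $\pi_b$. This makes it possible to learn from historical records, but the critic must then evaluate policies that move far away from $\pi_b$.

With function approximation, such evaluation can fail. Off-policy data, bootstrapping and function approximation form the deadly triad, under which the one-step temporal-difference (TD) equation may be singular. Chen, Khodadadian and Maguluri (2021), hereafter CKM, addressed this for natural actor-critic (NAC) by using $n$-step returns with importance sampling. They obtained an $\tilde{\mathcal O}(\epsilon^{-3})$ sample complexity, with a bias that vanishes when every log-linear policy has a linear $Q$-function.

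The price is the variance of a product of $n$ ratios, which CKM leave as a problem for future work. Let $\zeta_{\max}=\max_{s,a}1/\pi_b(a|s)$. When $\gamma\zeta_{\max}\geq1$, their bound contains a factor of at least
$$
(\gamma\zeta_{\max})^{2n}\ \ge\ (|\mathcal S||\mathcal A|)^{p_{\max}-1},\qquad p_{\max}=\frac{\log\zeta_{\max}}{\log(1/\gamma)} .
$$
For two actions, uniform exploration and $\gamma=0.99$, this exceeds $(|\mathcal S||\mathcal A|)^{67}$. In this work we determine how much of this cost is necessary. The exponent $p_{\max}$ describes the policy farthest from $\pi_b$. We show that it can be replaced by the exponent of the log-linear policy nearest to $\pi_b$, wherever the optimal policy lies.

### 1.1. Main Contributions

**Stability at One Policy Suffices.** For an arbitrary data distribution, we prove that the conditioning of the one-step TD equation deteriorates by at most a factor $\mathcal O(1/(1-\gamma))$ during the entire run of NAC (Theorem 2.1). The reason is that the natural gradient flow preserves the space of Bellman residuals of linear functions. We assume neither Bellman completeness nor realizability for policies outside the log-linear class.

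**Polynomial Complexity without Multi-Step Returns.** If $\pi_b$ is log-linear, then NAC with the ordinary one-step least-squares TD (LSTD) critic needs $\tilde{\mathcal O}(d\lambda^{-1}(1-\gamma)^{-7}\epsilon^{-2})$ transitions (Corollary 2.1). It uses no importance sampling ratios, and the transitions may be shuffled.

**The Optimal Exponent.** For a general behavior policy, we change the test functions of LSTD and obtain the rate $\lambda^{-p/2}\epsilon^{-2}$ (Theorem 2.2). No algorithm can improve either exponent, even with access to a whole trajectory (Theorem 2.3).

### 1.2. Related Literature

**Natural Actor-Critic.** Natural policy gradient was proposed by Kakade (2001), and Peters and Schaal (2008) combined it with an LSTD critic. The analyses of log-linear policies by Agarwal et al. (2021) and Yuan et al. (2023) use fresh rollouts of each iterate. In the off-policy setting, Chen and Maguluri (2022) improved the rate of CKM to $\tilde{\mathcal O}(\epsilon^{-2})$. Their critic is still multi-step, and its modified ratios reduce the variance at the cost of a bias in the limit.

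Müller and Cayci (2024) showed that the natural gradient flow traces the entropy-regularization path; see also Vieillard et al. (2020). That identity is our starting point. Our new step is to run the flow backward inside the feature space.

**Off-Policy Evaluation.** LSTD is due to Bradtke and Barto (1996), and its $Q$-function form to Lagoudakis and Parr (2003). Scherrer (2010) discusses general test functions. Perdomo et al. (2023) showed that invertibility of the TD matrix characterizes when linear estimators can evaluate a given policy. We show that invertibility at one policy is enough for optimization.

Our contraction estimate extends the $L^2$ argument of Tsitsiklis and Van Roy (1997). Munos (2007) used $L^p$ norms to analyze approximate value iteration. An exponent built from a log-ratio and a time scale also appears in the work of Hu and Wager (2023) on partially observed models.

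**Offline RL under Realizability.** Realizability and coverage do not suffice for general data distributions (Wang, Foster and Kakade, 2021; Amortila, Jiang and Xie, 2020; Zanette, 2021; Foster et al., 2021). Our lower bound borrows the geometric amplification of values used in the first three of these works.

Weisz, György and Szepesvári (2023) observed that realizability for *all* policies implies a form of Bellman closure. Building on this, Tkachuk, Weisz and Szepesvári (2024) obtained polynomial sample complexity from complete trajectories, and Tkachuk, Szepesvári and Tan (2025) improved the bound. Zheng (2026) gave a polynomial-time algorithm. These are the closest positive results. They concern finite horizons, allow an arbitrary unknown behavior policy, and measure coverage relative to reachable distributions. They require complete trajectories and all-policy realizability, and we require neither.

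The difference in realizability is substantial. In Appendix C, four features realize all log-linear policies, while $|\mathcal S|$ features are needed to realize all policies. Karimi and Tan (2025) prove computational hardness under realizability for a restricted policy class, in a model that does not tie the policy features to those of the critic.

*Table 1. Off-policy policy optimization with linear $Q$-functions. Here $H$ is the (effective) horizon and $C$ is a coverage coefficient. Logarithmic factors are omitted.*

| Reference | Realizable policies | Data | Sample complexity |
|---|---|---|---|
| CKM (2021) | log-linear | $n$-step segments | $(\gamma\zeta_{\max})^{2n}\,\mathrm{poly}(n,H,\lambda^{-1})\,\epsilon^{-3}$ |
| Tkachuk et al. (2024, 2025), Zheng (2026) | all | trajectories | $\mathrm{poly}(C,d,H)\,\epsilon^{-2}$ |
| This work, log-linear $\pi_b$ | log-linear | transitions | $dH^7\lambda^{-1}\epsilon^{-2}$ |
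| This work, any $\pi_b$ | log-linear | transitions | $\mathrm{poly}(d,H,p)\,\lambda^{-p/2}\epsilon^{-2}$ |
| This work, lower bound | log-linear | trajectories | $c(\gamma,p)\,\lambda^{-p/2}\epsilon^{-2}$ |

## 2. Main Results

Section 2.1 fixes the model. Sections 2.2 and 2.3 describe the critic and the actor. Section 2.4 states the convergence guarantee, and Section 2.5 derives the upper and lower sample complexity bounds.

### 2.1. Preliminaries

We consider a Markov decision process (MDP) with finite state and action sets $\mathcal S$ and $\mathcal A$, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Rewards lie in $[-1,1]$ and have mean $r(s,a)$. Let $H=1/(1-\gamma)$. Policies are stationary and may be randomized. A policy is $\epsilon$-optimal if $\|V^*-V^\pi\|_\infty\le\epsilon$.

For $u:\mathcal S\times\mathcal A\to\mathbb R$ and $v:\mathcal S\to\mathbb R$, write
$$
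(\pi u)(s)=\sum_a\pi(a|s)u(s,a),\qquad (Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad L_\pi=I-\gamma P\pi .
$$
The Bellman equation reads $L_\pi Q^\pi=r$, and every policy satisfies
$$
\|u\|_\infty/H\le\|L_\pi u\|_\infty\le2\|u\|_\infty. \tag{1}
$$

The features $\phi(s,a)\in\mathbb R^d$ have Euclidean norm $|\phi(s,a)|\le1$. Let $\Phi$ be the feature matrix, let $\mathcal Q=\{\Phi w:w\in\mathbb R^d\}$, and let $\pi_\theta(a|s)\propto\exp(\phi(s,a)^\top\theta)$. The approximation error is
$$
\xi=\sup_{\theta\in\mathbb R^d}\ \min_{u\in\mathcal Q}\|Q^{\pi_\theta}-u\|_\infty\le H .
$$
This is no larger than the error defined by CKM, who use a TD fixed point in place of the best approximation. For the initial parameter $\theta_0$ we write
$$
\pi_0=\pi_{\theta_0},\qquad \ell_0=1+\max_{s,a}\log\frac1{\pi_0(a|s)} .
$$

The data consist of $N$ independent transitions $(S_i,A_i,R_i,S_i')$ with $(S_i,A_i)\sim\kappa$, and $\hat{\mathbb E}$ denotes the sample average. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\kappa)$, and $\|\cdot\|_k$ for the norm of $L^k(\kappa)$ when $k<\infty$.

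Let $\mathcal K=\mathrm{diag}(\kappa)$, let $\lambda>0$ be a known lower bound on the smallest eigenvalue of $\Phi^\top\mathcal K\Phi$, and let $B=\lambda^{-1/2}\ge1$. Then
$$
\|\Phi w\|_\infty\le|w|\le B\|\Phi w\|_2\le B\|\Phi w\|_k\qquad(k\ge2). \tag{2}
$$

The following assumption is used only where it is mentioned.

**Assumption 2.1.** We have $\kappa(s,a)=\mu_b(s)\pi_b(a|s)$, where $\pi_b(a|s)>0$ for all $(s,a)$ and $\mu_b$ is a stationary distribution of the chain induced by $\pi_b$.

*Remark.* This covers the single ergodic trajectory of CKM. Suppose that after $t$ steps from any state, the chain is within $\delta/N$ of $\mu_b$ in total variation. Wait $t$ steps before recording each transition. By a sequential coupling, the $N$ recorded transitions are within $\delta$ in total variation of an independent sample. Our upper bounds therefore hold for a single trajectory, with an extra factor $t+1$ and an extra failure probability $\delta$.

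### 2.2. Off-Policy One-Step TD-Learning with Test Functions

Given test functions $z=(z_1,\dots,z_d)$ on $\mathcal S\times\mathcal A$, the critic evaluates a policy $\pi$ by solving the $d\times d$ linear system
$$
\hat{\mathbb E}\Big[z(S,A)\big(\phi(S,A)^\top w-R-\gamma(\pi\Phi w)(S')\big)\Big]=0. \tag{3}
$$
The choice $z=\phi$ gives one-step LSTD, and it suffices when $\pi_b$ is log-linear.

For other behavior policies, let $D_q(\nu\|\nu')=\frac1{q-1}\log\sum_a\nu(a)^q\nu'(a)^{1-q}$ be the Rényi divergence, which is nondecreasing in $q$. Define the **mismatch exponent**
$$
p(\theta)=\min\Big\{p\ge2:\ \max_sD_{\frac p{p-1}}\big(\pi_\theta(\cdot|s)\,\big\|\,\pi_b(\cdot|s)\big)\le p\log\frac1\gamma\Big\}. \tag{4}
$$
The inequality in (4) holds for every $p\ge p(\theta)$. Since $D_q\le D_\infty$, and $D_q\le\chi^2$ for $q\le2$, we have
$$
p(\theta)\le\max\Big\{2,\ \frac{\log\max_{s,a}\pi_\theta(a|s)/\pi_b(a|s)}{\log(1/\gamma)}\Big\},\qquad 
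p(\theta)\le\max\Big\{2,\ H\max_s\chi^2\big(\pi_\theta(\cdot|s)\|\pi_b(\cdot|s)\big)\Big\}. \tag{5}
$$

Given $p\ge p(\theta_0)$, set
$$
k=p+\frac1{\log(eB)},\qquad\omega=\frac1{kH\log(eB)}. \tag{6}
$$
We will see that $\gamma P\pi_0$ contracts $L^k(\kappa)$ by the factor $1-\omega$. The test functions suited to this norm are signed powers of linear functions. For $v\ne0$ define
$$
\hat n(v)=\big(\hat{\mathbb E}|\phi^\top v|^k\big)^{1/k},\qquad 
\hat\psi_v=\frac{\operatorname{sgn}(\Phi v)|\Phi v|^{k-1}}{\hat n(v)^{k-1}},\qquad 
\hat a(v)=\hat{\mathbb E}\Big[\hat\psi_v(S,A)\big(\phi(S,A)-\gamma(\pi_0\phi)(S')\big)\Big].
$$
Algorithm 1 selects $d$ of them, using the determinant exchange method of Awerbuch and Kleinberg (2008).

> **Algorithm 1: Selection of Test Functions**
>
> 1. **Input:** the data, $\theta_0$, $k$, $\omega$. Set $M=I_d$.
> 2. Let Exchange($j$) denote the following step. Take $v$ to be column $j$ of $M^{-1}$, set $z_j=\hat\psi_v$, and replace row $j$ of $M$ by $\hat a(v)^\top$.
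> 3. Run Exchange($j$) for $j=1,\dots,d$.
> 4. While some column $j$ of $M^{-1}$ has $\hat n>16/\omega$, run Exchange($j$).
> 5. **Output:** $z=(z_1,\dots,z_d)$.

### 2.3. Off-Policy NAC with a One-Step Critic

The actor is the usual natural gradient update. The data and the test functions stay fixed throughout the run. We write $\pi_t=\pi_{\theta_t}$, and $\tau=\beta T$ for the total step length.

> **Algorithm 2: Off-Policy Natural Actor-Critic**
>
> 1. **Input:** the data, $z$, $\theta_0$, $\beta$, $T$.
> 2. For $t=0,\dots,T-1$, let $w_t$ solve (3) with $\pi=\pi_t$, and set $\theta_{t+1}=\theta_t+\beta w_t$.
> 3. **Output:** $\pi_T$.

An iteration costs $\mathcal O(Nd|\mathcal A|+Nd^2+d^3)$ arithmetic operations. The behavior policy enters only through the choice of $\theta_0$ and $p$. If a step of either algorithm is undefined, or Algorithm 1 exceeds the number of exchanges in Proposition 3.1, we stop and return $\pi_0$.

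### 2.4. Finite-Sample Convergence Guarantees

A *test family* is a set $\mathcal Z$ of functions with $\|\psi\|_1\le1$ for all $\psi\in\mathcal Z$. It defines a seminorm
$$
[e]=\sup_{\psi\in\mathcal Z}|\langle\psi,e\rangle|\le\|e\|_\infty .
$$
For LSTD we use the unit sphere of $\mathcal Q$ in $L^2(\kappa)$. In that case $[L_\pi u-r]$ is the usual projected Bellman error. We need two properties.

**Stability.** For $0<\sigma\le\rho\le1/4$, the family $\mathcal Z$ is *$(\sigma,\rho)$-stable at $\pi_0$* if
$$
[L_\pi u]\ge\sigma\|u\|_\infty\quad\text{for all }u\in\mathcal Q\text{ and all policies with }|\pi-\pi_0|\le3\rho\,\pi_0\text{ entrywise}.
$$

**Accuracy.** The sample is *$\alpha$-accurate for $\mathcal Z$* if
$$
\big|(\hat{\mathbb E}-\mathbb E)[\psi(S,A)\,Y]\big|\le\alpha\quad\text{for each }Y\in\{R,\ u(S,A),\ (\pi_\theta u)(S')\},
$$
for all $\psi\in\mathcal Z$, all $u\in\mathcal Q$ with $\|u\|_\infty\le1$, and all $\theta$ with $\|\Phi(\theta-\theta_0)\|_\infty\le3H\tau$.

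**Theorem 2.1.** *Let $\kappa$ be arbitrary and $\tau\ge1$. Suppose that a test family $\mathcal Z\subseteq\operatorname{span}\{z_1,\dots,z_d\}$ is $(\sigma,\rho)$-stable at $\pi_0$, that the sample is $\alpha$-accurate for $\mathcal Z$, and that*
$$
\alpha\le\frac{\sigma\rho}{512H\tau},\qquad\beta\le\frac{\sigma\rho}{512H^2\tau},\qquad\xi\le\frac{\sigma^2}{512H^2\tau}. \tag{7}
$$
*Then every linear system in Algorithm 2 is nonsingular. For all $t<T$ and $u\in\mathcal Q$,*
$$
[L_{\pi_t}u]\ge\frac{\sigma}{4H}\|u\|_\infty,\qquad\|\Phi w_t-Q^{\pi_t}\|_\infty\le\xi+\frac{8H}\sigma(2\xi+5H\alpha),
$$
*and the last iterate satisfies $\|V^*-V^{\pi_T}\|_\infty\le H\ell_0/\tau$.*

Stability is assumed only near $\pi_0$, whereas the iterates may end near a deterministic policy far from it. The conclusion is specific to the path of the actor. For example, when $r=0$, every choice of features has $\xi=0$, so realizability places no restriction on the TD matrices of policies off that path.

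### 2.5. Sample Complexity Analysis

Throughout, $\epsilon\in(0,H]$, $\delta\in(0,1)$, and $c$ is a sufficiently large absolute constant. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in the displayed parameters and $1/\delta$. We run Algorithm 2 with
$$
\tau=\frac{H\ell_0}\epsilon,\qquad T=\Big\lceil\frac{512H^2\tau^2}{\sigma\rho}\Big\rceil,\qquad\beta=\frac\tau T, \tag{8}
$$
where $(\sigma,\rho)$ is given by the corresponding part of Proposition 3.1.

**Corollary 2.1.** *With the LSTD critic $z=\phi$, Algorithm 2 returns an $\epsilon$-optimal policy with probability at least $1-\delta$ in each of the following cases.*

1. *The distribution $\kappa$ is arbitrary, the matrix $\Phi^\top\mathcal KL_{\pi_0}\Phi$ has smallest singular value at least $\sigma_0>0$, and*
$$
N=\tilde{\mathcal O}\Big(\frac{d\,\ell_0^2H^4}{\sigma_0^4\,\epsilon^2}\Big),\qquad\epsilon\ge\frac{c\,\ell_0H^3}{\sigma_0^2}\,\xi .
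$$
2. *Assumption 2.1 holds, $\pi_b=\pi_0$, and*
$$
N=\tilde{\mathcal O}\Big(\frac{d\,\ell_0^2H^7}{\lambda\,\epsilon^2}\Big),\qquad\epsilon\ge\frac{c\,\ell_0H^5}{\lambda}\,\xi .
$$

For uniform exploration, part 2 applies with $\theta_0=0$ and $\ell_0=1+\log|\mathcal A|$. The exponential factor of CKM is then removed entirely. The next theorem treats every behavior policy.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds. Choose any $\theta_0$ and any $p\ge p(\theta_0)$, and suppose that $\epsilon\ge c\,\ell_0d^2p^2H^5\lambda^{-1}\log^2(e/\lambda)\,\xi$. With*
$$
N=\tilde{\mathcal O}\big(\ell_0^2\,d^5p^5H^8\cdot\lambda^{-p/2}\,\epsilon^{-2}\big)
$$
*transitions, Algorithms 1 and 2 return an $\epsilon$-optimal policy with probability at least $1-\delta$. They use $N\cdot\mathrm{poly}(d,|\mathcal A|,p,H,\ell_0,1/\lambda,1/\epsilon)$ arithmetic operations.*

The function $p(\theta)$ depends only on $\pi_b$, the features and $\gamma$, so $\theta_0$ can be chosen before any data are seen. By (5), the bound is polynomial whenever some log-linear policy with moderate $\ell_0$ is within $\chi^2$-divergence $\mathcal O(1-\gamma)$ of $\pi_b$ at every state. The approximation error is amplified only polynomially, even when $p$ is large.

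**Theorem 2.3.** *Fix $\gamma\in(0,1)$ and $p\ge2$. There are $c_1,c_2,c_3>0$, depending only on $\gamma$ and $p$, such that the following holds for all $\lambda\le c_1$ and $\epsilon\le H/8$. There exist two MDPs that differ only in their rewards, with common features in dimension $d=4$ and a common behavior policy, such that:*

1. *Assumption 2.1 holds with an irreducible aperiodic chain, $\Phi^\top\mathcal K\Phi\succeq\lambda I$, and $\xi=0$.*
2. *Some $\theta_0$ satisfies $p(\theta_0)\le p$ and $\ell_0\le c_2\log(1/\lambda)$.*
3. *Any algorithm that is $\epsilon$-optimal with probability at least $3/4$ in both MDPs needs $N\ge c_3\lambda^{-p/2}\epsilon^{-2}$ transitions. This remains true if it knows $P$ and the transitions form one stationary trajectory.*

Thus, for fixed $\gamma$ and $p$, the minimax sample complexity over instances satisfying items 1 and 2 is $\tilde\Theta(\lambda^{-p/2}\epsilon^{-2})$, already in dimension four. The upper bound uses single transitions and the lower bound allows trajectories, so multi-step returns cannot improve either exponent.

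## 3. Proof Sketch of Theorems 2.1 and 2.2

We first analyze the critic at $\pi_0$ alone, and then transport the result along the path of the actor. Complete proofs are in Appendices A and B.

### 3.1. The Critic at the Initial Policy

For $k\ge2$ define
$$
\psi_u=\frac{\operatorname{sgn}(u)|u|^{k-1}}{\|u\|_k^{k-1}},\qquad\Psi_k=\{\psi_u:u\in\mathcal Q,\ u\ne0\}.
$$
Then $\|\psi_u\|_{k/(k-1)}=1$ and $\langle\psi_u,u\rangle=\|u\|_k$. In particular, $\Psi_k$ is a test family, and $\Psi_2\subset\mathcal Q$.

**Lemma 3.1.** *Let $k\ge2$, $\tau\ge1$ and $0<\alpha\le1/B$. If*
$$
N\ge c\,B^{k-2}\alpha^{-2}\big(dk\log(2H\tau/\alpha)+\log(1/\delta)\big),
$$
*then the sample is $\alpha$-accurate for $\Psi_k$ with probability at least $1-\delta$.*

**Proposition 3.1.**

1. *In the setting of Corollary 2.1(1), we may take $B=2/\sigma_0$, and $\Psi_2$ is stable with $\sigma=\rho=\sigma_0/8$.*
2. *In the setting of Corollary 2.1(2), $\Psi_2$ is stable with $\sigma=1/(5HB)$ and $\rho=1/(5\sqrt H)$.*
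3. *In the setting of Theorem 2.2, let $k,\omega$ be as in (6), and let $\rho=\omega/(400d)$ and $\sigma=\rho/B$. Suppose that the sample is $\sigma$-accurate for $\Psi_k$. Then Algorithm 1 stops after at most $d+d\log_2(8B/\omega)$ exchanges. Suitable positive multiples of its outputs form a $(\sigma,\rho)$-stable family $\mathcal Z\subset\Psi_k$.*

### 3.2. Transport along the Actor

For $f:\mathcal S\times\mathcal A\to\mathbb R$ define
$$
(\Lambda f)(s)=\log\sum_a\pi_0(a|s)e^{f(s,a)},\qquad\pi[f]=\pi_0\,e^{f-\Lambda f},\qquad\Gamma f=f-\gamma P\Lambda f .
$$
Then $\pi_\theta=\pi[\Phi(\theta-\theta_0)]$ and $\Gamma0=0$. The equation $\Gamma f=xr$ is the entropy-regularized Bellman equation at inverse temperature $x$, with reference policy $\pi_0$.

**Lemma 3.2.** *For all functions $f$ and $u$:*

1. *$\Gamma(f+u)-\Gamma f=L_{\bar\pi}u$, where $\bar\pi=\int_0^1\pi[f+yu]\,dy$.*
2. *$\|\Gamma(f+u)-\Gamma f-L_{\pi[f]}u\|_\infty\le\|u\|_\infty^2/2$.*
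3. *If $\|\Gamma f-\tau r\|_\infty\le1/2$, then $\|V^*-V^{\pi[f]}\|_\infty\le H\ell_0/\tau$.*

Along the natural gradient flow $\dot f=Q^{\pi[f]}$, the derivative of $\Gamma f$ is $L_{\pi[f]}Q^{\pi[f]}=r$. In the coordinates given by $\Gamma$, the flow is therefore a translation. Realizability says that the flow is tangent to $\mathcal Q$, and this remains true when time is reversed.

**Lemma 3.3.** *For every $f\in\mathcal Q$ and $x\ge0$, there is $g\in\mathcal Q$ with*
$$
\|\Gamma g-(\Gamma f-xr)\|_\infty\le2\xi x .
$$

The algorithm never computes $g$. Its existence shows that a small residual at a distant policy is also the residual of a small linear function at the initial policy, where the critic can detect it. In the exact case this takes the following form.

**Proposition 3.2.** *Suppose that $\xi=0$, and let $f_x\in\mathcal Q$ solve $\dot f_x=Q^{\pi[f_x]}$ with $f_0=0$. Then*
$$
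L_{\pi[f_x]}\,\mathcal Q=L_{\pi_0}\,\mathcal Q\qquad\text{for all }x\ge0 .
$$

To prove Theorem 2.1, we apply Lemma 3.3 to each iterate and obtain a function $g_t$. One actor step changes $g_t$ only slightly, so $g_{t+1}$ lies in the region where stability applies. Stability and the accumulated critic residuals then show that $g_{t+1}$ lies in the inner half of that region, which closes the induction. The errors of successive iterations add up and are not multiplied.

## 4. Conclusion

When the log-linear policies have linear $Q$-functions, off-policy NAC needs a well-conditioned critic at only one policy. This gives polynomial complexity for log-linear behavior policies, and the optimal rate $\lambda^{-p/2}\epsilon^{-2}$ in general.

Several questions remain. We have not optimized the powers of $d$ and $H$, and our coefficient on the approximation error is larger than that of CKM. Our critic solves a linear system, and we make no claim about the convergence of the incremental TD(0) recursion. Finally, minimizing $p(\theta)$ requires no samples, but we do not give an efficient method for it when $\pi_b$ is far from the class.

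## Appendix A. Analysis of the Critic

### A.1. Proof of Lemma 3.1

Index $\Psi_k$ by $v\in\mathcal Q$ with $\|v\|_k=1$. By (2), $\|v\|_\infty\le B$. Hence
$$
\|\psi_v\|_\infty\le B^{k-1},\qquad\mathbb E\psi_v^2=\mathbb E|v|^{2k-2}\le B^{k-2}.
$$
Every variable $Y$ in the definition of accuracy satisfies $|Y|\le1$. Since $\alpha B\le1$, Bernstein's inequality gives, for fixed $v$ and $Y$,
$$
\mathbb P\big(|(\hat{\mathbb E}-\mathbb E)[\psi_vY]|>\alpha/2\big)\le2\exp\Big(-\frac{N\alpha^2}{11B^{k-2}}\Big).
$$

Write $f=\Phi(\theta-\theta_0)$. The parameters $v,u,f$ range over subsets of the sup-norm balls of $\mathcal Q$ with radii $B$, $1$ and $3H\tau$. The product $\psi_vY$ is Lipschitz in these parameters with constants $(k-1)B^{k-2}$, $B^{k-1}$ and $B^{k-1}$. The last constant follows because the derivative of $\pi[f]u$ in a direction $f'$ is the covariance of $u$ and $f'$ under $\pi[f]$.

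Take nets of radius $\alpha/(4(k+1)B^{k-1})$ inside the three parameter sets. Moving to the nearest net point changes $\psi_vY$ by at most $\alpha/4$ pointwise. By the volume bound and $B\le1/\alpha$, the product net has log-cardinality $\mathcal O(dk\log(2H\tau/\alpha))$. A union bound completes the proof. ∎

### A.2. Proof of Proposition 3.1

**(1)** Let $G=\Phi^\top\mathcal KL_{\pi_0}\Phi$ and $\Sigma=\Phi^\top\mathcal K\Phi\preceq I$. For a unit vector $v$,
$$
\sigma_0\le|G^\top v|\le2\,\mathbb E|\phi^\top v|\le2\|\Phi v\|_2 .
$$
Thus $\Sigma\succeq(\sigma_0^2/4)I$ and $\sigma_0\le2$. For $\mathcal Z=\Psi_2$ we have $[e]=|\Sigma^{-1/2}\Phi^\top\mathcal Ke|\ge|\Phi^\top\mathcal Ke|$. Therefore
$$
[L_{\pi_0}\Phi w]\ge\sigma_0|w|\ge\sigma_0\|\Phi w\|_\infty .
$$
If $|\pi-\pi_0|\le3\rho\pi_0$, then $\|(L_\pi-L_{\pi_0})u\|_\infty\le3\rho\|u\|_\infty$. The claim follows from $\sigma_0-3\rho\ge\sigma$.

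**(2)** By Jensen's inequality and stationarity, every function $v$ on $\mathcal S$ satisfies
$$
\|Pv\|_k^k\le\sum_s\mu_b(s)|v(s)|^k\qquad(k\ge1). \tag{9}
$$
If $|\pi-\pi_b|\le3\rho\pi_b$, then $\chi^2(\pi\|\pi_b)\le9\rho^2$ at every state. Cauchy–Schwarz gives $(\pi u)^2\le(1+9\rho^2)\,\pi_b(u^2)$. With $\rho=1/(5\sqrt H)$, inequality (9) yields
$$
\|\gamma P\pi u\|_2\le\Big(1-\frac1H\Big)\Big(1+\frac{9}{50H}\Big)\|u\|_2\le\Big(1-\frac4{5H}\Big)\|u\|_2 .
$$
Hence $[L_\pi u]\ge\langle\psi_u,L_\pi u\rangle\ge\frac4{5H}\|u\|_2\ge\sigma\|u\|_\infty$ by (2).

**(3)** We proceed in four steps.

*Step 1: contraction.* Let $q=k/(k-1)\le p/(p-1)$. Hölder's inequality gives, at every state,
$$
\pi_0|u|\le e^{D_q(\pi_0\|\pi_b)/k}\,\big(\pi_b|u|^k\big)^{1/k}\le\gamma^{-p/k}\big(\pi_b|u|^k\big)^{1/k}.
$$
Using (9), and $\gamma^y\le1-y/H$ for $y\in[0,1]$, we obtain
$$
\big\|\gamma P\pi_0|u|\big\|_k\le\gamma^{1-p/k}\|u\|_k\le(1-\omega)\|u\|_k .
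$$
Two consequences follow from Hölder's inequality. For nonzero $u\in\mathcal Q$, all $\psi\in\Psi_k$ and $|\pi-\pi_0|\le3\rho\pi_0$,
$$
\langle\psi_u,L_{\pi_0}u\rangle\ge\omega\|u\|_k,\qquad|\langle\psi,(L_\pi-L_{\pi_0})u\rangle|\le3\rho\|u\|_k. \tag{10}
$$

*Step 2: empirical quantities.* Apply accuracy with $\psi=\psi_{\Phi v}$ and $u=\Phi v/(B\|\Phi v\|_k)$. Since $B\sigma=\rho$, this gives
$$
\big|\hat n(v)^k/\|\Phi v\|_k^k-1\big|\le\rho\le1/2 .
$$
Therefore $\hat n(v)/\|\Phi v\|_k\in[1/2,2]$, and $\hat\psi_v=c_v\psi_{\Phi v}$ with $c_v\in[1/2,2]$. Accuracy and (2) also give, for all $w$,
$$
\big|\hat a(v)^\top w/c_v-\langle\psi_{\Phi v},L_{\pi_0}\Phi w\rangle\big|\le2\sigma\|\Phi w\|_\infty\le2\rho\|\Phi w\|_k. \tag{11}
$$
Taking $w=v$ and using (10), we get
$$
\hat a(v)^\top v\ge\frac\omega4\|\Phi v\|_k\ge\frac\omega8\,\hat n(v). \tag{12}
$$

*Step 3: termination.* By Cramer's rule, Exchange($j$) multiplies $\det M$ by $\hat a(v)^\top v>0$. In line 3, row $j$ is still the $j$-th coordinate vector before it is replaced, so the $j$-th entry of $v$ equals $1$. By (2) and (12), the multiplier is at least $\omega/(4B)$. In line 4, the multiplier exceeds $2$ by (12).

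Every row of $M$ has norm at most $2$, because $\hat{\mathbb E}|\hat\psi_v|\le1$. Hadamard's inequality gives $\det M\le2^d$. Line 4 therefore performs at most $d\log_2(8B/\omega)$ exchanges.

*Step 4: stability.* Let $\mathcal Z\subset\Psi_k$ consist of the final test functions, each divided by its constant $c_v$. At termination, the columns $v_1,\dots,v_d$ of $M^{-1}$ satisfy $\|\Phi v_j\|_k\le32/\omega$. For $u=\Phi w$, the identity $w=\sum_j(Mw)_jv_j$ and (11) give
$$
\|u\|_k\le\frac{32d}\omega\max_j|(Mw)_j|\le\frac{64d}\omega\big([L_{\pi_0}u]+2\rho\|u\|_k\big).
$$
Combining this with (10), whenever $|\pi-\pi_0|\le3\rho\pi_0$,
$$
[L_\pi u]\ge\Big(\frac\omega{64d}-5\rho\Big)\|u\|_k\ge\rho\|u\|_k\ge\sigma\|u\|_\infty .\qquad∎
$$

## Appendix B. Analysis of the Actor

### B.1. Proof of Lemma 3.2

The first derivative of $y\mapsto\Lambda(f+yu)$ is $\pi[f+yu]\,u$. The second derivative is the variance of $u$ under $\pi[f+yu]$, which is at most $\|u\|_\infty^2$. Integration gives part 1, and Taylor's theorem gives part 2.

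For part 3, let $\pi=\pi[f]$ and $e=\Gamma f-\tau r$. Then
$$
\tau r=\Lambda f-\gamma P\Lambda f+\log(\pi/\pi_0)-e .
$$
Summing this identity along a trajectory of any policy $\pi'$ gives
$$
\tau V^{\pi'}(s)=(\Lambda f)(s)+\mathbb E_{\pi'}\Big[\sum_{t\ge0}\gamma^t\Big(\log\frac{\pi(A_t|S_t)}{\pi_0(A_t|S_t)}-e(S_t,A_t)\Big)\,\Big|\,S_0=s\Big].
$$
The logarithm is always at most $\ell_0-1$. For $\pi'=\pi$, its conditional mean given $S_t$ is a Kullback–Leibler divergence and is nonnegative. Comparing an optimal policy with $\pi$, we find
$$
\tau\big(V^*(s)-V^\pi(s)\big)\le H(\ell_0-1+2\|e\|_\infty)\le H\ell_0 .\qquad∎
$$

We record two consequences of part 1. By (1), for all $g,g'$,
$$
\|g'-g\|_\infty/H\le\|\Gamma g'-\Gamma g\|_\infty\le2\|g'-g\|_\infty. \tag{13}
$$
If $\|g\|_\infty\le\rho\le1/4$, then $\pi[g]/\pi_0\in[e^{-2\rho},e^{2\rho}]\subset[1-3\rho,1+3\rho]$, and the same holds for averages of such policies. Thus stability implies
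$$
[\Gamma g'-\Gamma g]\ge\sigma\|g'-g\|_\infty\quad\text{for }g,g'\in\mathcal Q\text{ with }\|g\|_\infty,\|g'\|_\infty\le\rho. \tag{14}
$$

### B.2. Proof of Lemma 3.3

Fix an integer $m\ge1$. Starting from $g_0=f$, set $g_{j+1}=g_j-(x/m)u_j$, where $u_j\in\mathcal Q$ is a best approximation of $Q^{\pi[g_j]}$. Each $g_j$ lies in $\mathcal Q$, so each $\pi[g_j]$ is log-linear. Hence $\|u_j\|_\infty\le2H$ and $\|L_{\pi[g_j]}u_j-r\|_\infty\le2\xi$.

Summing Lemma 3.2(2) over the $m$ steps gives
$$
\|\Gamma g_m-\Gamma f+xr\|_\infty\le2\xi x+\frac{2H^2x^2}m .
$$
For every $m$, the endpoint lies in the compact set $\{g\in\mathcal Q:\|g-f\|_\infty\le2Hx\}$. Any limit point as $m\to\infty$ has the required property. ∎

### B.3. Proof of Proposition 3.2

The chain rule gives $\Gamma f_x=xr$. Fix $u\in\mathcal Q$. For $h>0$, Lemma 3.3 provides $g_h\in\mathcal Q$ with
$$
\Gamma g_h=\Gamma(f_x+hu)-xr=hL_{\pi[f_x]}u+\mathcal O(h^2).
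$$
By (13), $g_h=\mathcal O(h)$, so $\Gamma g_h=L_{\pi_0}g_h+\mathcal O(h^2)$. Dividing by $h$ and letting $h\to0$ shows that $L_{\pi[f_x]}u$ belongs to the closed subspace $L_{\pi_0}\mathcal Q$. Both subspaces have dimension $d$, so they are equal. ∎

### B.4. Proof of Theorem 2.1

Call $f\in\mathcal Q$ *on track at time $x\in[0,\tau]$* if some $g\in\mathcal Q$ satisfies
$$
\|g\|_\infty\le\rho/2,\qquad\|\Gamma g-(\Gamma f-xr)\|_\infty\le2\xi\tau. \tag{15}
$$

**Step 1: a function on track has a well-conditioned TD equation.** Let $f$ and $g$ satisfy (15). We show that
$$
[L_{\pi[f]}u]\ge\frac\sigma{4H}\|u\|_\infty\qquad\text{for all }u\in\mathcal Q. \tag{16}
$$
By homogeneity, assume that $\|u\|_\infty=h:=\sigma/(8H)$. Then (7) gives
$$
4\xi\tau\le\frac{\sigma h}{16H}=\frac{h^2}2 .
$$
Apply Lemma 3.3 to $f+u$ at time $x$, and call the result $g'$. With $D=\Gamma(f+u)-\Gamma f$, we have
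$$
\|\Gamma g'-\Gamma g-D\|_\infty\le4\xi\tau,\qquad h/H\le\|D\|_\infty\le2h .
$$
Using (13) again,
$$
\frac{7h}{16H}\le\frac12\Big(\frac hH-4\xi\tau\Big)\le\|g'-g\|_\infty\le H(2h+4\xi\tau)\le3Hh\le\frac\rho2 .
$$
In particular, $\|g'\|_\infty\le\rho$. By Lemma 3.2(2) and (14),
$$
[L_{\pi[f]}u]\ge[\Gamma g'-\Gamma g]-4\xi\tau-\frac{h^2}2\ge\frac{\sigma h}H\Big(\frac7{16}-\frac2{16}\Big)\ge\frac{\sigma h}{4H}.
$$

**Step 2: the critic at a function on track.** Let $f_t=\Phi(\theta_t-\theta_0)$. Suppose that $f_t$ is on track and that $\|f_t\|_\infty\le3H\tau$. Write
$$
\hat m(\psi,u)=\hat{\mathbb E}\big[\psi(S,A)\big(u(S,A)-\gamma(\pi_tu)(S')\big)\big].
$$
By (16), accuracy and $\alpha\le\sigma/(16H)$,
$$
\sup_{\psi\in\mathcal Z}|\hat m(\psi,u)|\ge\Big(\frac\sigma{4H}-2\alpha\Big)\|u\|_\infty\ge\frac\sigma{8H}\|u\|_\infty\qquad(u\in\mathcal Q). \tag{17}
$$
Since $\mathcal Z\subseteq\operatorname{span}\{z_j\}$ and $\Phi$ has full column rank, system (3) is nonsingular. Its solution $u_t=\Phi w_t$ satisfies $\hat m(\psi,u_t)=\hat{\mathbb E}[\psi R]$ for all $\psi\in\mathcal Z$.

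Let $\bar u\in\mathcal Q$ be a best approximation of $Q^{\pi_t}$, so that $\|\bar u\|_\infty\le2H$. Accuracy gives $|\hat m(\psi,\bar u)-\hat{\mathbb E}[\psi R]|\le2\xi+5H\alpha$. Applying (17) to $u_t-\bar u$, and then using (7),
$$
\|u_t-\bar u\|_\infty\le\frac{8H}\sigma(2\xi+5H\alpha)\le H .
$$
This proves the stated bound on the critic error. It also gives, by one more use of accuracy,
$$
\|u_t\|_\infty\le3H,\qquad[L_{\pi_t}u_t-r]\le7H\alpha. \tag{18}
$$

**Step 3: the iterates stay on track.** Let $e_t=\Gamma f_t-t\beta r$. We prove by induction on $t\le T$ that $f_t$ is on track at time $t\beta$, and that
$$
\|f_t\|_\infty\le3Ht\beta,\qquad[e_t]\le t\beta\,(7H\alpha+5H^2\beta). \tag{19}
$$
For $t=0$, take $g_0=0$. Suppose the claim holds at some $t<T$, with $g_t$ as in (15). Step 2 applies, and $f_{t+1}=f_t+\beta u_t$. By Lemma 3.2(2),
$$
\|e_{t+1}-e_t-\beta(L_{\pi_t}u_t-r)\|_\infty\le\tfrac92H^2\beta^2 .
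$$
Together with (18), this gives (19) at $t+1$.

Apply Lemma 3.3 to $f_{t+1}$ at time $(t+1)\beta$, and call the result $g_{t+1}$. By (13) and (18), $\|e_{t+1}-e_t\|_\infty\le7H\beta$. Therefore (13) and (7) give
$$
\|g_{t+1}-g_t\|_\infty\le H(7H\beta+4\xi\tau)\le\rho/2 .
$$
Thus $\|g_{t+1}\|_\infty\le\rho$, and we may apply (14) to $g_{t+1}$ and $0$:
$$
\sigma\|g_{t+1}\|_\infty\le[\Gamma g_{t+1}]\le[e_{t+1}]+2\xi\tau\le\tau(7H\alpha+5H^2\beta+2\xi)\le\frac{14}{512}\,\sigma\rho .
$$
Hence $\|g_{t+1}\|_\infty\le\rho/2$, which completes the induction.

**Step 4: the last iterate.** By (13) and (15),
$$
\|\Gamma f_T-\tau r\|_\infty\le2\|g_T\|_\infty+2\xi\tau\le\rho+2\xi\tau\le1/2 .
$$
Lemma 3.2(3) gives $\|V^*-V^{\pi_T}\|_\infty\le H\ell_0/\tau$. ∎

### B.5. Proof of Corollary 2.1 and Theorem 2.2

Take $(\sigma,\rho)$ from Proposition 3.1, use the parameters (8), and set $\alpha=\sigma\rho/(512H\tau)$. Let $k=2$ for the corollary, and let $k$ be as in (6) for the theorem. In all three cases $\alpha\le\sigma\le1/B$. By Lemma 3.1, the sample is $\alpha$-accurate for $\Psi_k$ with probability at least $1-\delta$ for
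$$
N=\tilde{\mathcal O}\Big(\frac{dk\,B^{k-2}\,\ell_0^2H^4}{\sigma^2\rho^2\,\epsilon^2}\Big). \tag{20}
$$
On this event, Proposition 3.1 supplies a stable family $\mathcal Z\subseteq\Psi_k$. This family may depend on the data, which is permitted because accuracy is uniform over $\Psi_k$ and Theorem 2.1 is deterministic.

The first two conditions in (7) hold by construction. The third is equivalent to $\epsilon\ge512\,\ell_0H^3\xi/\sigma^2$, which follows from the stated condition on $\epsilon$ in each case. Theorem 2.1 shows that $\pi_T$ is $\epsilon$-optimal.

In the three cases, $\sigma\rho$ equals
$$
\frac{\sigma_0^2}{64},\qquad\frac1{25BH^{3/2}},\qquad\frac{\omega^2}{(400d)^2B},
$$
respectively. Substituting into (20) gives the sample bounds. For the last case we use $k\le p+1$ and $B^k\le eB^p=e\lambda^{-p/2}$. The operation count follows from (8) and the bound on the number of exchanges. ∎

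## Appendix C. Proof of Theorem 2.3

**The MDPs.** Let $m\ge1$ be an integer to be chosen below. Put $h=\gamma^m$, $b=\gamma^p$ and $\Delta=2\epsilon/H\le1/4$. States and actions are real numbers:
$$
\mathcal S=\{0\}\cup\{\gamma^j:0\le j\le m\},\qquad\mathcal A=\{0,1,\gamma h\}\cup\{-\gamma^j:0\le j\le m\}.
$$
Let $a_0=\gamma h$, and let $a_s=-s$ for $s>0$. Call the pairs $(s,a_s)$, and the pairs $(s,0)$ with $s\ne1$, *silent*.

A silent pair $(s,a)$ leads to the state $(s+a)/\gamma$ and has mean reward $0$. Every other pair leads to state $0$ and has mean reward $\nu(s+a)$. Rewards take the values $\pm1$. The two MDPs correspond to $\nu=\Delta$ and $\nu=-\Delta$.

Every pair satisfies $r(s,a)=\nu(s+a-\gamma s')$, where $s'$ is its successor. The return therefore telescopes, and for every policy
$$
Q^\pi(s,a)=\nu\Big(s+a+\sum_{t\ge1}\gamma^t\,\mathbb E_\pi[A_t\mid S_0=s,A_0=a]\Big). \tag{21}
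$$

**Realizability.** Take $\phi(s,a)=\frac14(1,\ s,\ a,\ \mathbf 1\{a=0\})$. Every log-linear policy has the same action distribution at all states. The sum in (21) is then a constant, so $\xi=0$.

**The behavior policy.** Let $\iota=b^m(1-b)/(2|\mathcal A|)$. At state $s$, the policy $\pi_b$ gives probability $b$ to action $0$ and probability $\iota$ to each action outside $\{0,a_s\}$. The remaining probability, at least $(1-b)/2$, goes to $a_s$. The induced chain is irreducible, and it has a self-loop at $0$.

Let $\pi_0$ give probability $\iota$ to every nonzero action. This policy is log-linear through the fourth feature, and $\pi_0/\pi_b\le1/b$. By (5), $p(\theta_0)\le p$. Also $\ell_0=1+\log(1/\iota)=\mathcal O_{\gamma,p}(m)$.

**Coverage.** Every state moves to $0$ with probability at least $b(1-b)$. Hence $\mu_b(0)\ge b(1-b)$ and $\mu_b(h)\ge b(1-b)^2/2$. Each of the pairs
$$
(0,0),\quad(0,\gamma h),\quad(h,0),\quad(h,-h)
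$$
therefore has mass at least $b^2(1-b)^3/4$. If $y_1,\dots,y_4$ are the values of $4\phi^\top w$ at these pairs, then
$$
hw_2=y_3-y_1,\qquad(1+\gamma)hw_3=y_2-y_4+hw_2,\qquad w_1=y_2-\gamma hw_3,\qquad w_4=y_1-w_1 .
$$
Thus $|w|=\mathcal O(h^{-1}\max_i|y_i|)$, and $\Phi^\top\mathcal K\Phi\succeq c_0\gamma^{2m}I$ for some $c_0=c_0(\gamma,p)\in(0,1)$.

Set $c_1=c_0\gamma^2$, and let $m$ be the largest integer with $c_0\gamma^{2m}\ge\lambda$. Then $1\le m=\mathcal O_{\gamma,p}(\log(1/\lambda))$, which proves items 1 and 2. By maximality of $m$,
$$
b^m=(\gamma^{2m})^{p/2}\le(\lambda/c_1)^{p/2}. \tag{22}
$$

**Indistinguishability.** For $j<m$, the state $\gamma^j$ is entered only from the pair $(\gamma^{j+1},0)$. Hence $\mu_b(1)=b^m\mu_b(h)\le b^m$. The non-silent pairs have total mass at most $\mu_b(1)+|\mathcal A|\iota\le2b^m$.

The states and actions in the data have the same law in both MDPs, and the rewards are conditionally independent given them. At a non-silent pair, the two reward means are $\pm y$ with $|y|\le2\Delta\le1/2$. The Kullback–Leibler divergence between these reward laws is
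$$
y\log\frac{1+y}{1-y}\le3y^2\le12\Delta^2 .
$$
The divergence between the two data laws is therefore at most $24Nb^m\Delta^2$, for independent transitions and for a stationary trajectory alike.

By (21), $V^*(0)=\Delta H=2\epsilon$ in both MDPs, attained by always playing $\operatorname{sgn}(\nu)$. Any fixed policy has opposite values at state $0$ in the two MDPs, so it cannot be $\epsilon$-optimal in both. Success with probability $3/4$ in both thus requires total variation distance at least $1/2$ between the data laws. Pinsker's inequality gives $24Nb^m\Delta^2\ge1/2$, and (22) yields
$$
N\ge\frac{H^2}{192\,b^m\epsilon^2}\ge\frac{H^2c_1^{p/2}}{192}\cdot\frac{\lambda^{-p/2}}{\epsilon^2}.\qquad∎
$$

*Remark.* These MDPs also separate log-linear realizability from all-policy realizability. Start at the uniform policy $\pi$, and move probability from action $-1$ to action $1$ at a single state $s$. The derivative of $Q^\pi$ in this direction is $2\nu\gamma L_\pi^{-1}P\mathbf 1_{\{s\}}$. Transitions are deterministic and every state has a predecessor, so these $|\mathcal S|$ functions are linearly independent. Any linear space containing all $Q$-functions therefore has dimension at least $|\mathcal S|$, while four features suffice for the log-linear policies.
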